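\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wcO}{\widetilde{\mathcal{O}}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Nfix}{N_{\mathrm{fix}}}

\title{Finite-Time Analysis of Asynchronous Fixed-Point Iteration\\ under Monotonicity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
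Finite-time analyses of Bellman-type iterations rely on contraction or nonexpansiveness. A recent analysis of exponential-utility reinforcement learning \citep{naskar2026} derives the contraction it needs from boundedness, monotonicity and homogeneity. We show that the first two properties already give a rate, provided coordinates are updated in independent random order. For \emph{every} order-preserving map of $[0,1]^d$ into itself and \emph{every} initial point, the expected fixed-point residual, averaged over $N$ updates, is $\cO(1/\sqrt N)$, with a constant that does not depend on the map. The map may be discontinuous, may expand distances, and may have many fixed points. On the grid $\{0,\dots,k\}^d$, uniformly random updates reach an exact fixed point in at most $4k^2d^3$ steps in expectation. This bound is sharp up to a constant factor, and the order $1/\sqrt N$ is also sharp. In particular, random best-response dynamics in supermodular games and random asynchronous monotone Boolean networks converge in polynomial time from any start. For Markov decision processes with an arbitrary monotone recursive utility, $n$ transitions from one trajectory give Bellman residual $\wcO(n^{-1/4})$ by a model-free rule, and $\cO(n^{-1/2})$ if transitions are stored. The proofs rest on an exchange inequality, which shows that the expected influence of an update on the final iterate is larger the earlier the update occurs.
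\end{abstract}

\section{Introduction}

Asynchronous value iteration and Q-learning solve an equation $x=F(x)$ by correcting one coordinate at a time. Their finite-time theory asks that $F$ shrink distances, or at least not enlarge them. Risk-sensitive reinforcement learning (RL) strains this requirement. For the discounted exponential-utility recursion of \citet{porteus1975}, \citet{thoppe2026} found coordinates in which the Bellman operator has an unbiased one-sample estimate. In those coordinates it is a power law, which contracts in the Thompson metric but need not contract in the sup norm.

\citet{naskar2026} nevertheless proved $\wcO(1/\sqrt n)$ rates. They built a one-point contraction from three properties: the iterates are bounded, the operator is monotone (order-preserving), and it is homogeneous of degree $\gamma<1$. The last property is special to this criterion. Monotonicity is far more common, since it says only that a better continuation is preferred. Does any finite-time guarantee survive when boundedness and monotonicity are all we have?

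There are reasons to doubt it. A fixed point exists \citep{tarski1955}, and iteration from the bottom of the cube moves steadily upward. From other starting points, however, synchronous iteration can cycle, and so can the mean differential equation. We show that random asynchronous updates destroy such cycles at a universal rate. Our contributions are the following.
\begin{enumerate}
\item \textbf{A rate for every monotone operator.} If coordinate $i$ is chosen with probability $q_i$ and the stepsize is $\alpha$, its expected residual, averaged over $N$ updates, is at most $3/(\alpha q_i\sqrt N)$ (Theorem~\ref{thm:exact}). No operator and no initial point is excluded. The order $1/\sqrt N$ cannot be improved.
\item \textbf{Polynomial-time absorption.} On $\{0,\dots,k\}^d$, the worst-case expected number of uniformly random updates needed to reach a fixed point is $\Theta(k^2d^3)$ (Theorems~\ref{thm:finite} and~\ref{thm:lower}, for $d\ge14$). The upper bound covers best-response dynamics in supermodular games and threshold dynamics on directed graphs.
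\item \textbf{Sampled operators.} The first result extends to noisy and biased evaluations once small corrections are suppressed (Theorem~\ref{thm:noisy}). This gives single-trajectory RL guarantees without discounting, homogeneity or uniqueness (Corollary~\ref{cor:rl}).
\end{enumerate}

\paragraph{Related work.}
Finite-time bounds for contractive stochastic approximation are well developed; see \citet{wainwright2019}, \citet{chen2026} and \citet{chandak2026}. For discounted recursive entropic risk, \citet{mortensen2025} and \citet{bahrami2026} give generative-model sample complexities. For nonexpansive maps, averaged iterations have residual $\cO(1/\sqrt N)$ \citep{baillon1996,cominetti2014}, and \citet{bravo2024} treat noise. Theorem~\ref{thm:exact} is a counterpart of that bound in which an order replaces the norm.

Earlier results on monotone iterations are mostly asymptotic. The monotone theorem of \citet{tsitsiklis1994} also assumes nonexpansiveness and a unique fixed point. For smooth irreducible cooperative differential equations, \citet{hirsch1985} showed that almost every bounded orbit approaches the equilibria. Exceptional orbits can be periodic or worse, as the time reversal of the construction of \citet{smale1976} shows. \citet{benaim2000} and \citet{benaim2012} proved convergence to the equilibria for stochastic approximation with a smooth irreducible cooperative drift and nondegenerate noise. These works give no rate that is uniform over operators.

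On finite sets, it is known that \emph{some} sequence of updates leads to a fixed point, both in supermodular games \citep{kukushkin2005} and in monotone Boolean networks \citep{melliti2013}. Waiting for that sequence to occur gives only an exponential bound for random updates. The closest result we know is that of \citet{aracena2020}, who construct a special update sequence of cubic length that fixes every monotone Boolean network. We know of no earlier polynomial bound for random updates in this generality.

Our proof borrows two ideas. The importance of jumps between comparable states goes back to \citet{harris1977}. The final Cauchy--Schwarz step parallels the proof that a monotone Boolean function of $N$ bits has total influence at most $\sqrt N$ \citep{odonnell2014}. The new ingredient is Proposition~\ref{prop:exchange}.

\section{Review: Monotone Bellman Operators}

Vectors are ordered componentwise. Two vectors are \emph{comparable} if one is at least the other. A map $F$ is \emph{monotone} if $x\le y$ implies $F(x)\le F(y)$. Throughout, $\cK:=[0,1]^d$, the map $F:\cK\to\cK$ is monotone and measurable, and
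\[
R(x):=F(x)-x
\]
is its \emph{residual}. Any other box reduces to $\cK$ by rescaling.

Consider a Markov decision process (MDP) with $S$ states, $A$ actions, kernel $\cP$ and rewards $r$. The operator analyzed by \citet{naskar2026} has the form
\begin{equation}\label{e:bellman}
F(x)(s,a)=\sum_{s'}\cP(s'|s,a)\,W_{s,a}\Big(\min_{a'}x(s',a')\Big),
\end{equation}
with $W_{s,a}(v)=e^{-\theta r(s,a)/\gamma}v^\gamma$ on an invariant compact interval. Here $\theta>0$ is the risk parameter and $\gamma\in(0,1)$ is the discount factor.

We allow each $W_{s,a}:[0,1]\to[0,1]$ to be any nondecreasing function. This includes bounded recursive utilities in the style of \citet{kreps1978}, undiscounted exponential utility with nonnegative rewards, power laws with exponent above one, and aggregators with jumps. The operator \eqref{e:bellman} is then monotone, with $d=SA$. It can have several fixed points, so we measure progress by the residual.

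\section{Algorithms for Monotone Operators}

\subsection{Exact and Sampled Update Rules}

\paragraph{Exact algorithm.}
Fix a stepsize $\alpha\in(0,1]$ and any $x_0\in\cK$. The standard asynchronous iteration draws coordinates $j_0,j_1,\dots$ independently from a fixed distribution and sets
\begin{equation}\label{e:async}
x_{n+1}=x_n+\alpha\,e_{j_n}\big[F(x_n)(j_n)-x_n(j_n)\big],
\end{equation}
where $e_j$ is the $j$th unit vector.

\paragraph{Sampled algorithm.}
We analyze a more general rule. At step $n$ it uses an estimate $\hF_n$ of $F$ and a \emph{selection} $(I_n^+,I_n^-)$, which lists the coordinates allowed to rise and to fall. Given a threshold $\epsilon\ge0$, let $\hR_n:=\hF_n(x_n)-x_n$ and
\begin{equation}\label{e:general}
x_{n+1}(i)=x_n(i)+\alpha\ind\{i\in I_n^+\}\big[\hR_n(i)-\epsilon\big]_+
-\alpha\ind\{i\in I_n^-\}\big[-\hR_n(i)-\epsilon\big]_+ .
\end{equation}
A selection is \emph{admissible} if $I^+=I^-=\{j\}$ for some $j$, or if at least one of the two sets is empty.

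\begin{assumption}[\textbf{Independent Selections}]\label{a:select}
The selections are admissible and i.i.d., and
$q_i:=\min\{\bP(i\in I_0^+),\bP(i\in I_0^-)\}>0$ for every $i$.
\end{assumption}

\begin{assumption}[\textbf{Monotone Estimates}]\label{a:estimate}
The $\hF_n:\cK\to\cK$ are i.i.d., jointly measurable random monotone maps, independent of the selections. For some $p\ge0$ and every $x\in\cK$,
\[
\bP\big(\|\hF_0(x)-F(x)\|_\infty>\epsilon\big)\le p .
\]
\end{assumption}

The \emph{exact case} is $\hF_n=F$ with $\epsilon=p=0$. With single-coordinate selections it is \eqref{e:async}, and \emph{uniform selection} means $q_i=1/d$. Another admissible choice is \emph{coin selection}: a fair coin decides whether all coordinates may rise or all may fall. It has $q_i=1/2$ in every dimension.

\subsection{Obstacles to Convergence}\label{s:obstacles}

Four small examples explain the form of our results. All use $\alpha=1$.

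\paragraph{Synchronous updates.}
For $F(x)=(x(2),x(1))$, the iteration $x_{n+1}=F(x_n)$ alternates between $(0,1)$ and $(1,0)$.

\paragraph{Markovian order.}
Let $F(x)=(x(2),x(3),x(1))$, $x_0=(0,1,0)$ and $j_0=1$. Let $j_{n+1}$ equal $j_n$ or $j_n+1\pmod 3$, each with probability $1/2$. This chain is geometrically ergodic. Repeating an update changes nothing, so \eqref{e:async} runs forever through $010,110,100,101,001,011$.

\paragraph{Noise without a threshold.}
Let $F(x)=(1/2,\ind\{x(1)>1/2\})$. Estimate the first component by the mean of an odd number $m$ of fresh fair bits, and use uniform selection with $\epsilon=0$. After an update of coordinate $1$, the value $F(x_n)(2)$ is a fair bit independent of $x_n(2)$. Hence $\E|R(x_n)(2)|\ge1/4$ for all $n\ge1$, however large $m$ is.

\paragraph{A prescribed final index.}
Let $d=1$, with $F(x)=x+1/(2N)$ for $x<1/2$ and $F(x)=1$ otherwise. From $x_0=0$ we get $R(x_N)=1/2$. A uniform bound must therefore average or randomize the index, as is usual in nonconvex optimization \citep{ghadimi2013}.

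\section{Main Results}

Let $\nu_N$ be a $\mathrm{Binomial}(N,1/2)$ variable independent of the iteration. Equivalently, $x_{\nu_N}$ is the last iterate after $N$ rounds if each round is skipped with probability $1/2$.

\subsection{Convergence rates: Exact updates}

The difficulty is that there is no evident Lyapunov function. The residual can grow, and there is no distinguished fixed point from which to measure distance. We compare instead the two orders in which a pair of updates can be applied.

An \emph{update map} is the map $\phi:x_n\mapsto x_{n+1}$ that \eqref{e:general} defines for one admissible selection and one monotone estimate. Call $\phi$ \emph{safe at $x$} if $(\phi x)(i)$ lies between $x(i)$ and $F(x)(i)$ for every $i$. In the exact case every update map is safe everywhere.

\begin{proposition}[\textbf{Exchange Inequality}]\label{prop:exchange}
Let $\phi,\psi$ be update maps. Suppose that $\phi$ is safe at $x$ and $\psi x$, and that $\psi$ is safe at $x$ and $\phi x$. Then every monotone $h:\cK\to\mathbb R$ satisfies
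\begin{equation}\label{e:exchange}
|h(\psi\phi x)-h(\phi x)|+|h(\phi\psi x)-h(\psi x)|
\le|h(\psi\phi x)-h(\psi x)|+|h(\phi\psi x)-h(\phi x)|.
\end{equation}
\end{proposition}

The left side measures the effect of deleting the later update, summed over both orders. The right side measures the effect of deleting the earlier one. This comparison yields our main result.

\begin{theorem}[\textbf{Finite-time Convergence: Every Monotone Operator}]\label{thm:exact}
Suppose Assumption~\ref{a:select} holds. In the exact case, for every monotone $F$, every $x_0$, every coordinate $i$ and every $N\ge1$,
\[
\E|R(x_{\nu_N})(i)|\le\frac{1}{\alpha q_i\sqrt{N+1}}
\qquad\text{and}\qquad
\frac1N\sum_{n=0}^{N-1}\E|R(x_n)(i)|\le\frac{3}{\alpha q_i\sqrt N}.
\]
\end{theorem}

\begin{remark}[\textbf{No Tuning}]
The choice $\alpha=1$ needs no knowledge of $F$. With coin selection, the bounds do not depend on $d$ either. If $F$ is continuous, compactness shows that the distance from $x_{\nu_N}$ to the set of fixed points tends to zero in probability.
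\end{remark}

On a finite grid the iteration stops at an exact fixed point. Let $\Nfix:=\min\{n:F(x_n)=x_n\}$ and $q_{\min}:=\min_iq_i$.

\begin{theorem}[\textbf{Polynomial-time Absorption}]\label{thm:finite}
Let $F$ be a monotone map of $\prod_{i=1}^d\{0,\dots,k_i\}$ into itself, and let $H:=\sum_ik_i\ge1$. Under Assumption~\ref{a:select}, in the exact case with $\alpha=1$, every initial point satisfies
\[
\E\Nfix\le 4H^2/q_{\min}.
\]
On $\{0,\dots,k\}^d$ with uniform selection, this reads $\E\Nfix\le4k^2d^3$.
\end{theorem}

\begin{corollary}[\textbf{Games and Networks}]\label{cor:games}
The following hold from every initial state.
\begin{enumerate}
\item Consider a game with $d$ players, each with at most $k+1$ totally ordered actions. Suppose each payoff has increasing differences in the player's own action and the others' actions. If, at each step, a uniformly chosen player switches to her largest best response, a pure Nash equilibrium is reached within $4k^2d^3$ steps in expectation.
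\item A monotone Boolean network on $d$ nodes, updated at one uniformly chosen node per step, reaches a fixed point within $4d^3$ steps in expectation.
\end{enumerate}
\end{corollary}

Both parts are instances of Theorem~\ref{thm:finite}. For the first, increasing differences make the largest best response nondecreasing in the others' actions \citep{topkis1979}. The second includes majority dynamics on any directed graph. For comparison, deciding whether \emph{synchronous} majority dynamics converge from a given state is PSPACE-complete \citep{chistikov2020}.

\begin{theorem}[\textbf{Matching Lower Bounds}]\label{thm:lower}
Consider \eqref{e:async} with $\alpha=1$ and uniform selection.
\begin{enumerate}
\item For all $d\ge14$ and $k\ge1$, some monotone map of $\{0,\dots,k\}^d$ and some $x_0$ satisfy $\E\Nfix\ge k^2d^3/128$.
\item For every $N\ge1$, some continuous monotone map of $[0,1]^{14}$ and some $x_0$ satisfy $\E\|R(x_n)\|_1\ge1/(2\sqrt N)$ for all $n\le N$.
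\end{enumerate}
\end{theorem}

\subsection{Convergence rates: Sampled updates}

An estimate can push a coordinate past its target, and Section~\ref{s:obstacles} shows that other coordinates can amplify this error. The threshold prevents such overshoots with high probability.

\begin{theorem}[\textbf{Finite-time Convergence: Sampled Operators}]\label{thm:noisy}
Suppose Assumptions~\ref{a:select} and~\ref{a:estimate} hold. For every $x_0$, every $i$ and every $N\ge1$,
\[
\E|R(x_{\nu_N})(i)|\le2\epsilon+\frac1{\alpha q_i}\left(\frac1{\sqrt{N+1}}+5pN\right).
\]
\end{theorem}

The estimates need not be unbiased. Thus the theorem also applies when an empirical average sits inside a logarithm, as it does in the Q-value form of exponential utility.

We now apply it to \eqref{e:bellman}, with data from one trajectory $(s_t,a_t)$ of a fixed behavior policy. We use the sampling assumption of \citet{naskar2026}.

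\begin{assumption}[\textbf{Ergodic Trajectory}]\label{a:ergodic}
There are a distribution $\eta$ with $\delta:=\min_{s,a}\eta(s,a)>0$ and constants $C>0$, $\rho\in(0,1)$ with the following property. For all $t,\ell\ge0$, given the history up to time $t$, the law of $(s_{t+\ell},a_{t+\ell})$ is within $C\rho^\ell$ of $\eta$ in total variation.
\end{assumption}

Let $\tau:=\min\{\ell\ge1:C\rho^\ell\le\delta/2\}$ and $L_m:=\tau\lceil4m/\delta\rceil+1$. An \emph{epoch} follows the trajectory until $m$ successors $s'_1,\dots,s'_m$ have been observed from each pair $(s,a)$. It defines the monotone estimate
\begin{equation}\label{e:batch}
\hF(x)(s,a):=\frac1m\sum_{l=1}^mW_{s,a}\Big(\min_{a'}x(s'_l,a')\Big).
\end{equation}
Evaluating \eqref{e:batch} at the current iterate needs only a running sum and a counter for each pair. Batching combined with a threshold is familiar from Delayed Q-learning \citep{strehl2006}, which starts from an optimistic value and moves in one direction only.

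\begin{corollary}[\textbf{RL for Monotone Recursive Utilities}]\label{cor:rl}
Suppose Assumption~\ref{a:ergodic} holds. Run \eqref{e:general} from any $x_0$, with $\alpha=1$ and coin selection. Then the following hold for every $(s,a)$.
\begin{enumerate}
\item \emph{Model-free.} Let $N\ge4$, $\epsilon=1/\sqrt N$ and $m=\lceil N\ln(2SAN^2)\rceil$. Use a fresh epoch for each update. Then $\E|R(x_{\nu_N})(s,a)|\le5/\sqrt N$. With probability at least $1-1/(2N)$, at most $NL_m$ transitions are used.
\item \emph{Stored transitions.} Let $\epsilon=0$, and reuse one epoch of size $m$ for all updates. Then $\E|R(x_{\nu_m})(s,a)|\le3\sqrt{S/m}$. With probability at least $1-SAe^{-m/4}$, at most $L_m$ transitions are used.
\end{enumerate}
\end{corollary}

In terms of the transition budget $n$, these rates are $\wcO((\tau/(\delta n))^{1/4})$ and $\cO(\sqrt{S\tau/(\delta n)})$. Neither algorithm needs to know $\tau$ or $\delta$.

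\begin{remark}[\textbf{Updating the Visited Pair}]
Under Assumption~\ref{a:ergodic}, the pairs visited at times $\ell,2\ell,\dots,N\ell$ can be coupled with independent draws from $\eta$, except with probability $NC\rho^\ell$. Theorem~\ref{thm:exact} therefore holds for exact updates at these pairs, with $q=\eta$ and an extra term $NC\rho^\ell$. A spacing of order $\ln N$ removes the Markovian obstacle of Section~\ref{s:obstacles}.
\end{remark}

\begin{remark}[\textbf{Scope}]
For discounted exponential utility itself, the model-free rate of \citet{naskar2026} is faster than that of Corollary~\ref{cor:rl}. Our sampled bounds also require batching and a threshold or stored data, so they do not cover the unmodified one-sample rule. What they add is uniformity over all monotone operators and all initial points.
\end{remark}

\section{Proof Outlines}

Complete proofs are in the appendices.

\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:noisy}}

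Fix a horizon $T$ and a monotone observable $g$ with values in $[0,1]$. Let $Y_t$ be the change that round $t$ makes to the predicted final value of $g$, compared with skipping that round. The last of these, $Y_T$, is simply the last change in $g$. For $g(x)=x(i)$ it is proportional to the residual.

Each update moves the state to a comparable state, and later updates preserve the order. So the effect of an update has one sign, whatever happens afterwards, and $\E|Y_t|$ is the mean absolute effect of deleting round $t$. Proposition~\ref{prop:exchange} then gives, in the exact case,
\[
\E|Y_1|\ge\E|Y_2|\ge\dots\ge\E|Y_T|.
\]
After centering, the $Y_t$ are the increments of a bounded martingale. Random skipping ensures that centering loses at most half of their second moment. Thus $\sum_t\E Y_t^2$ is bounded, and the smallest term $\E|Y_T|$ is $\cO(1/\sqrt T)$. Inaccurate estimates cost $\cO(p)$ per exchange.

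\subsection{Proof of Theorems~\ref{thm:finite} and~\ref{thm:lower}}

On a grid, $Y_t$ vanishes unless the state moves. Using this in the Cauchy--Schwarz step shows that the probability of a move in round $T$ is at most $H^2/T$. For the lower bound, we build a ring in which a rising front and a falling front travel at equal mean speed. The gap between them is a random walk, and the iteration cannot stop until the fronts come close.

\section{Conclusions and Future Work}

Under independent asynchronous updates, boundedness and monotonicity imply a $1/\sqrt N$ residual bound, and polynomial-time absorption on finite grids. Randomness in the update order, usually a source of error terms, is here the reason for convergence.

Two questions remain. The first is which Markovian update orders admit a uniform bound without spacing out the updates. The second is whether a model-free rule with $\cO(SA)$ memory can attain $\wcO(1/\sqrt n)$ for all monotone recursive utilities.

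\appendix

\section{Proof of Proposition~\ref{prop:exchange}}\label{app:exchange}

We first record three properties of an update map $\phi$ built from an estimate $\hF$.
\begin{enumerate}
\item[(U1)] \emph{$\phi$ is a monotone map of $\cK$ into itself.} With $y=\hF(x)(i)$, we have $(\phi x)(i)=(1-\alpha)x(i)+\alpha w$. Depending on the selection, $w$ is one of
\[
x(i),\qquad\max\{x(i),y-\epsilon\},\qquad\min\{x(i),y+\epsilon\},\qquad\operatorname{median}\{y-\epsilon,x(i),y+\epsilon\}.
\]
Each of these lies between $x(i)$ and $y$ and is nondecreasing in both.
\item[(U2)] \emph{$\phi x$ is comparable with $x$.} By admissibility, either only one coordinate changes or all changes have the same sign.
\item[(U3)] \emph{If $\|\hF(x)-F(x)\|_\infty\le\epsilon$, then $\phi$ is safe at $x$.} A coordinate that rises ends at or below $\hF(x)(i)-\epsilon\le F(x)(i)$. A coordinate that falls ends at or above $\hF(x)(i)+\epsilon\ge F(x)(i)$.
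\end{enumerate}

Under the hypotheses of the proposition,
\begin{equation}\label{e:persist}
\phi x\ge x\ \text{ and }\ F(x)(i)\ge x(i)\quad\Longrightarrow\quad(\psi\phi x)(i)\ge(\phi x)(i).
\end{equation}
Indeed, safety of $\phi$ at $x$ and monotonicity of $F$ give $(\phi x)(i)\le F(x)(i)\le F(\phi x)(i)$. Since $\psi$ is safe at $\phi x$, it cannot lower coordinate $i$ there. The same argument proves \eqref{e:persist} with all inequalities reversed, and with $\phi$ and $\psi$ interchanged.

Write
\[
a=h(\phi x),\qquad b=h(\psi x),\qquad u=h(\psi\phi x),\qquad v=h(\phi\psi x).
\]
We must show that $|u-a|+|v-b|\le|u-b|+|v-a|$. This claim is symmetric in $\phi$ and $\psi$. By (U2), it suffices to treat two cases.

\paragraph{Case 1: $\phi x\ge x\ge\psi x$.}
By (U1), $\phi\psi x\le\phi x$ and $\psi x\le\psi\phi x$. If $F(x)(i)\ge x(i)$, then \eqref{e:persist} gives
\[
(\psi\phi x)(i)\ge(\phi x)(i)\ge(\phi\psi x)(i).
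\]
If $F(x)(i)\le x(i)$, its reversed and interchanged form gives
\[
(\phi\psi x)(i)\le(\psi x)(i)\le(\psi\phi x)(i).
\]
Hence $\psi\phi x\ge\phi\psi x$, so $u\ge v$. Also $a\ge b$, so the function $w\mapsto|w-b|-|w-a|$ is nondecreasing. Comparing its values at $u$ and $v$ proves the claim.

\paragraph{Case 2: $\phi x$ and $\psi x$ both differ from $x$ and lie on the same side of it.}
Suppose both are at least $x$; the other side is symmetric. We claim that $\psi\phi x\ge\phi x$.

Since $\psi$ raises a coordinate of $x$, its selection has $I^+\ne\emptyset$. If $I^-=\emptyset$, then $\psi$ never lowers a coordinate and the claim holds. Otherwise $I^+=I^-=\{j\}$, and safety at $x$ gives $F(x)(j)>x(j)$. Then \eqref{e:persist} applies to $j$, the only coordinate that $\psi$ can change, and the claim again holds.

By (U1) we also have $\psi\phi x\ge\psi x$. Thus $u\ge\max\{a,b\}$, and by symmetry $v\ge\max\{a,b\}$. Both sides of \eqref{e:exchange} therefore equal $u+v-a-b$. \qed

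\section{Proof of Theorems~\ref{thm:exact} and~\ref{thm:noisy}}\label{app:rates}

Let $\phi_1,\phi_2,\dots$ be i.i.d.\ maps constructed as follows. With probability $1/2$ the round is skipped and $\phi_t$ is the identity. Otherwise $\phi_t$ is a random update map from \eqref{e:general}. The identity is itself an update map, with $I^+=I^-=\emptyset$, and it is safe everywhere. Set $z_0=x_0$ and $z_t=\phi_tz_{t-1}$. Then $z_t$ has the law of $x_{\nu_t}$. Let $\cG_t$ be the $\sigma$-algebra generated by the first $t$ rounds.

Fix $T\ge1$ and a measurable monotone $g:\cK\to[0,1]$. Define
\[
h_t(x):=\E\,g(\phi_T\cdots\phi_{t+1}x)\quad(0\le t\le T),\qquad
Y_t:=h_t(z_t)-h_t(z_{t-1})\quad(1\le t\le T),
\]
so that $h_T=g$. By (U1), each $h_t$ is monotone with values in $[0,1]$.

\begin{lemma}\label{lem:influence}
Under Assumptions~\ref{a:select} and~\ref{a:estimate},
\begin{equation}\label{e:two}
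\E|Y_{t+1}|\le\E|Y_t|+4p\quad(1\le t<T),
\qquad\text{and}\qquad
\sum_{t=1}^T\E Y_t^2\le\frac12 .
\end{equation}
\end{lemma}

\begin{proof}
Write $x=z_{t-1}$, $\phi=\phi_t$, $\psi=\phi_{t+1}$ and $h=h_{t+1}$. Then
\[
Y_{t+1}=h(\psi\phi x)-h(\phi x),\qquad
Y_t=\E\big[h(\psi\phi x)-h(\psi x)\,\big|\,\cG_t\big].
\]
By (U1) and (U2), the last integrand is nonnegative for every $\psi$ if $\phi x\ge x$, and nonpositive for every $\psi$ otherwise. Hence
\[
\E|Y_t|=\E|h(\psi\phi x)-h(\psi x)|.
\]
The maps $\phi$ and $\psi$ are i.i.d.\ and independent of $x$. So the left side of \eqref{e:exchange} has expectation $2\E|Y_{t+1}|$, and its right side has expectation $2\E|Y_t|$.

Each of the four safety conditions in Proposition~\ref{prop:exchange} concerns a map and a point independent of that map. By (U3) and Assumption~\ref{a:estimate}, each fails with probability at most $p$. If all four hold, so does \eqref{e:exchange}. If one fails, the left side is still at most $2$. Thus $2\E|Y_{t+1}|\le2\E|Y_t|+8p$, which is the first claim.

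For the second, $M_t:=h_t(z_t)=\E[g(z_T)|\cG_t]$ is a martingale with values in $[0,1]$. Since $h_t(z_{t-1})$ is $\cG_{t-1}$-measurable,
\[
M_t-M_{t-1}=Y_t-\E[Y_t|\cG_{t-1}].
\]
A skipped round has $Y_t=0$. Cauchy--Schwarz therefore gives
$(\E[Y_t|\cG_{t-1}])^2\le\frac12\E[Y_t^2|\cG_{t-1}]$, and so
$\E(M_t-M_{t-1})^2\ge\frac12\E Y_t^2$. Summing over $t$,
\[
\sum_{t=1}^T\E Y_t^2\le2\operatorname{Var}(M_T)\le\frac12 . \qedhere
\]
\end{proof}

\paragraph{The bound at a binomial index.}
Because $Y_t=0$ with probability at least $1/2$, we have $(\E|Y_t|)^2\le\frac12\E Y_t^2$. Lemma~\ref{lem:influence} then gives $\sum_t(\E|Y_t|)^2\le1/4$, and
\begin{equation}\label{e:last}
\E|Y_T|\le\frac1T\sum_{t=1}^T\big(\E|Y_t|+4p(T-t)\big)\le\frac1{2\sqrt T}+2p(T-1).
\end{equation}
Take $T=N+1$ and $g(x)=x(i)$, so that $Y_T=z_{N+1}(i)-z_N(i)$. Let $\hF$ be the estimate drawn for round $T$, which we draw even if the round is skipped. Given $z_N$ and $\hF$, there is probability at least $q_i/2$ that the round is not skipped and allows coordinate $i$ to move toward $\hF(z_N)(i)$. Hence
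\[
\E|Y_T|\ge\frac{\alpha q_i}{2}\,\E\Big[|\hF(z_N)(i)-z_N(i)|-\epsilon\Big]_+
\ge\frac{\alpha q_i}{2}\Big(\E|R(z_N)(i)|-2\epsilon-p\Big),
\]
where the last step uses $\E|\hF(z_N)(i)-F(z_N)(i)|\le\epsilon+p$. With \eqref{e:last}, this gives, for all $N\ge0$,
\begin{equation}\label{e:final}
\E|R(x_{\nu_N})(i)|\le2\epsilon+p+\frac1{\alpha q_i}\left(\frac1{\sqrt{N+1}}+4pN\right).
\end{equation}
For $N\ge1$ we have $p\le pN/(\alpha q_i)$, which proves Theorem~\ref{thm:noisy}. Setting $\epsilon=p=0$ proves the first bound of Theorem~\ref{thm:exact}.

\paragraph{The averaged bound.}
Realize $\nu_t$ as the number of heads in the first $t$ tosses of a fair coin. Splitting according to the time of the $(n+1)$th head shows that, for $n\le N-1$,
\[
\frac12\sum_{t=0}^{2N-2}\bP(\nu_t=n)=\bP(\nu_{2N-1}\ge n+1)\ge\bP(\nu_{2N-1}\ge N)=\frac12 .
\]
In the exact case, \eqref{e:final} therefore yields
\[
\sum_{n=0}^{N-1}\E|R(x_n)(i)|\le\sum_{t=0}^{2N-2}\E|R(x_{\nu_t})(i)|
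\le\frac1{\alpha q_i}\sum_{t=1}^{2N-1}\frac1{\sqrt t}\le\frac{3\sqrt N}{\alpha q_i}.
\]
This completes the proof of Theorem~\ref{thm:exact}. \qed

\section{Proof of Theorem~\ref{thm:finite}}

With $\alpha=1$ and $\epsilon=p=0$, update maps preserve the grid. The proofs of Proposition~\ref{prop:exchange} and Lemma~\ref{lem:influence} apply there without change. Take $g(x)=H^{-1}\sum_ix(i)$, and let
\[
c_t:=\bP(z_t\ne z_{t-1}).
\]

\paragraph{Bounding $c_T$.}
We show that $c_T\le H^2/T$, and may assume $c_T>0$. By (U2), any move changes $g$ by at least $1/H$. Also, $Y_t=0$ unless $z_t\ne z_{t-1}$. Thus, for $t\le T$,
\[
\frac{c_T}{H}\le\E|Y_T|\le\E|Y_t|\le\sqrt{c_t\,\E Y_t^2}.
\]
In particular $c_t>0$ for all $t\le T$. Put $B_t:=\sum_{s=1}^t1/c_s$ and $B_0:=0$. Squaring the last display, dividing by $c_t$, summing, and using \eqref{e:two} gives $c_T^2B_T\le H^2/2$. The same argument applies at every smaller horizon, so
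\[
c_t\sqrt{B_t}\le H/\sqrt2\qquad(1\le t\le T).
\]
It follows that
\[
\sqrt{B_t}-\sqrt{B_{t-1}}\ge\frac{B_t-B_{t-1}}{2\sqrt{B_t}}=\frac1{2c_t\sqrt{B_t}}\ge\frac1{\sqrt2\,H}.
\]
Hence $\sqrt{B_T}\ge T/(\sqrt2H)$, and $c_T\le H/\sqrt{2B_T}\le H^2/T$.

\paragraph{Bounding $\Nfix$.}
A state that is not a fixed point moves in the next round with probability at least $q_{\min}/2$. For $T=\lceil4H^2/q_{\min}\rceil$, we obtain
\[
\bP\big(F(z_{T-1})\ne z_{T-1}\big)\le\frac{2c_T}{q_{\min}}\le\frac12 .
\]
This holds for every initial point, and fixed points are absorbing. By the Markov property, $(z_t)$ is absorbed after at most $2(T-1)\le8H^2/q_{\min}$ rounds in expectation.

The number of rounds until absorption is distributed as a sum of $\Nfix$ geometric waiting times, each with mean $2$ and independent of $(x_n)$. Its expectation is $2\E\Nfix$, which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

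Arrange the $d$ coordinates on a cycle. On $\{0,\dots,k\}^d$, define
\[
F(x)(i):=\Pi\Big(x(i)+\ind\{x(i-1)=k\}-\ind\{x(i-1)=0\}\Big),
\]
where $\Pi$ clips to $[0,k]$. This map is monotone. Call $x$ a \emph{wave} if, up to rotation, it reads
\[
(\underbrace{k,\dots,k}_{a},\;u,\;\underbrace{0,\dots,0}_{b},\;v),
\qquad a,b\ge1,\quad0\le u\le k-1,\quad1\le v\le k .
\]
In a wave, the residual is $+1$ at the coordinate holding $u$, $-1$ at the coordinate holding $v$, and zero elsewhere.

Let $\Sigma(x):=\sum_ix(i)$. A wave with $a=1$ has $\Sigma\le3k-1$. A wave with $b=1$ has $\Sigma\ge(d-3)k+1$. So a wave with $\Sigma\in[3k,(d-3)k]$ has $a,b\ge2$. One update of such a wave produces another wave. Indeed, if $u$ reaches $k$, the first coordinate of the zero block takes its role. If $v$ reaches $0$, the first coordinate of the other block takes its role.

Start from the wave with $\lfloor d/2\rfloor$ consecutive entries equal to $k$ and all others zero. Since $d\ge14$, the interval $[3k,(d-3)k]$ contains every number within $kd/4$ of $\Sigma(x_0)$. Until $\Sigma(x_n)$ leaves this interval, its increments are $+1$ and $-1$ with probability $1/d$ each, and $0$ otherwise. Kolmogorov's maximal inequality, applied to the stopped walk, gives
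\begin{equation}\label{e:wave}
\bP(x_0,\dots,x_N\text{ are all waves})\ge1-\frac{2N/d}{(kd/4)^2}=1-\frac{32N}{k^2d^3}.
\end{equation}

For the first claim, take $N=\lfloor k^2d^3/64\rfloor$. A wave is not a fixed point, so $\bP(\Nfix\ge N+1)\ge1/2$. Hence $\E\Nfix\ge k^2d^3/128$.

For the second, take $d=14$ and $k=\lceil\sqrt N\rceil$. Divide all values by $k$ and extend $F$ to $[0,1]^{14}$ by multilinear interpolation on each grid cell. The extension is continuous and monotone, and the iterates stay on the grid. Every wave now has $\|R\|_1=2/k\ge1/\sqrt N$. The probability in \eqref{e:wave} is at least $1/2$, which proves the claim. \qed

\section{Proof of Corollary~\ref{cor:rl}}

\paragraph{Length of an epoch.}
Condition on the history at the start of an epoch, and fix $(s,a)$. Inspect the trajectory every $\tau$ steps, $J:=\lceil4m/\delta\rceil$ times. By Assumption~\ref{a:ergodic}, each inspection finds $(s,a)$ with conditional probability at least $\delta/2$. The number of visits thus stochastically dominates a $\mathrm{Binomial}(J,\delta/2)$ variable, whose mean is at least $2m$. By the Chernoff bound, it is below $m$ with probability at most $e^{-m/4}$.

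One more transition reveals the last successor. A union bound shows that the epoch exceeds $L_m$ transitions with probability at most $SAe^{-m/4}$. Letting $J\to\infty$ shows that every epoch ends almost surely.

\paragraph{Independence.}
Generate the trajectory as follows. For each epoch and each pair $(s,a)$, draw in advance an independent i.i.d.\ sequence of successors from $\cP(\cdot|s,a)$. Use the next entry at each visit. The estimate \eqref{e:batch} depends only on the first $m$ entries of that epoch's sequences. The estimates are therefore i.i.d.\ monotone maps, independent of the coin tosses.

\paragraph{Model-free bound.}
By Hoeffding's inequality, Assumption~\ref{a:estimate} holds with
\[
p=2SA\,e^{-2m/N}\le\frac1{2N^4}.
\]
Theorem~\ref{thm:noisy}, with $\alpha=1$ and $q_i=1/2$, gives
\[
\E|R(x_{\nu_N})(s,a)|\le\frac2{\sqrt N}+\frac2{\sqrt{N+1}}+\frac5{N^3}\le\frac5{\sqrt N}
\qquad(N\ge4).
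\]
At most $N$ epochs are used. Since $m/4\ge\ln(2SAN^2)$, the probability that any of them exceeds $L_m$ is at most $NSAe^{-m/4}\le1/(2N)$.

\paragraph{Bound with stored transitions.}
Given the stored epoch, $\hF$ is a fixed monotone map. Applying Theorem~\ref{thm:exact} to it gives
\[
\E\big|\hF(x_{\nu_m})(s,a)-x_{\nu_m}(s,a)\big|\le2/\sqrt m .
\]
Let $\widehat{\cP}$ be the empirical kernel. Since $W_{s,a}$ takes values in $[0,1]$,
\[
\E\sup_{x\in\cK}\big|\hF(x)(s,a)-F(x)(s,a)\big|
\le\frac12\sum_{s'}\E\big|\widehat{\cP}(s'|s,a)-\cP(s'|s,a)\big|
\le\frac12\sum_{s'}\sqrt{\frac{\cP(s'|s,a)}m}\le\frac12\sqrt{\frac Sm}.
\]
Adding the two bounds completes the proof. \qed

\end{document}
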